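# Accelerated Dense Decomposition without Projections: Tree Packing and the Principal Partition in Õ(m/ε) Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the dense decomposition of the supermodular function that counts the components created by deleting a set of edges. This decomposition is the principal partition of the graph, and its densities are Thorup's ideal loads. Harb, Quanrud and Chekuri [1] accelerated dense decomposition for functions with a fast projection oracle. No such oracle is known for spanning trees. There, approximating even the first density has taken $\tilde O(m/\epsilon^2)$ or $\tilde O(m+n/\epsilon^3)$ time, and exact decomposition takes about $mn$ time.

We give a randomized algorithm that approximates every density within a factor $1+\epsilon$ in $\tilde O(m/\epsilon)$ expected time. Each part that it returns is exactly a union of true layers. The same time suffices for a $(1-\epsilon)$-approximate fractional packing of spanning trees and a $(2+\epsilon)$-approximate minimum $k$-cut. We also solve Cunningham's optimal attack problem exactly in $\tilde O(m/\sigma)$ expected time, provided that the logarithm of its parameter is random with density at most $1/\sigma$, where $\sigma\le1$. Capacities are integers in $[1,W]$, and $\tilde O$ hides powers of $\log(mW/\epsilon)$. The algorithms use real arithmetic and are correct with high probability.

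## 1. Introduction

Let $G=(V,E)$ be a connected loopless multigraph with $n$ vertices, $m$ edges and capacities $c_e$. For $X\subseteq E$, let $f(X)$ be the number of additional components created by deleting $X$. The function $f$ is supermodular. The minimum of $c(X)/f(X)$ is the *strength* of $G$. By the theorem of Tutte and Nash-Williams, it equals the maximum value of a fractional packing of spanning trees [26]. Maximizing $f(X)-\theta c(X)$ for a given $\theta$ is the *optimal attack problem* [5].

**Dense decomposition.** Both problems are solved by the dense decomposition of $f$. It repeatedly removes a maximal densest set and gives each edge $e$ the density $\lambda_e$ of its layer. The general theory is due to Fujishige [3]. Thorup [4] used these densities, under the name ideal loads, for dynamic minimum cut. He showed that greedy tree packing approximates them with a number of trees proportional to $1/\epsilon^2$.

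Exact algorithms are expensive. One attack problem takes about $n$ minimum cut computations [6], and Cen *et al.* [7] compute the whole decomposition in $mn^{1+o(1)}$ time. For tree packing, Chekuri and Quanrud [8] gave a deterministic $(1-\epsilon)$-approximation in $\tilde O(m/\epsilon^2)$ time. Quanrud's push-relabel method [9] depends linearly on $1/\epsilon$ for an integral number of forests in an uncapacitated graph. For fractional values and general capacities it takes $\tilde O(m+n/\epsilon^3)$ time.

**Projections and acceleration.** Harb, Quanrud and Chekuri [1] improved the convergence of densest subgraph decomposition from $1/\epsilon^2$ to $1/\epsilon$ iterations. They lift the base polytope to fractional orientations, where a projection takes linear time. The $\tilde O(m/\epsilon)$ algorithms for densest subgraph [11, 12] also use this compact formulation.

For other supermodular functions, [1, Theorem 6.3] has to assume a projection oracle. The general methods that avoid one have a quadratic dependence on $1/\epsilon$ [13, 15] or on the size of the ground set [14]. Spanning trees are the natural test case, because their standard lifted formulation has order $mn$ variables [16].

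Section 5.5 of [1] identifies the obstacle to using the greedy oracle alone. The oracle sees only the order of the weights, so exponentiating the loads changes nothing, and multiplicative weights collapses to Frank-Wolfe. For trees, the resulting method is greedy tree packing [2]. Our goal is to obtain the accelerated rate from the greedy oracle, in near-linear total time and with relative error.

*Notation:* We write $x(X)=\sum_{e\in X}x_e$, and $r(X)$ for the size of a spanning forest of $X$. Thus $f(X)=r(E)-r(E\setminus X)$. Capacities are integers in $[1,W]$, and $0<\epsilon\le1/2$. High probability means $1-(mW/\epsilon)^{-C}$ for any fixed $C$. We use the real RAM model, in which binomial and hypergeometric variables can be sampled in constant expected time [24].

## 2. Technical Contributions

The table compares our expected running times with the best earlier bounds known to us.

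| Problem | Earlier work | This paper |
|---|---|---|
| $(1-\epsilon)$ tree packing, and strength | $\tilde O(m/\epsilon^2)$ [8]; $\tilde O(m+n/\epsilon^3)$ [9] | $\tilde O(m/\epsilon)$ |
| All densities within $1+\epsilon$ | Order $1/\epsilon^2$ greedy trees [4]; exact in $mn^{1+o(1)}$ [7] | $\tilde O(m/\epsilon)$ |
| Exact optimal attack | $mn^{1+o(1)}$ for every $\theta$ [7] | $\tilde O(m/\sigma)$ for random $\theta$ |
| $(2+\epsilon)$ minimum $k$-cut | $\tilde O(m/\epsilon^2)$ [10] | $\tilde O(m/\epsilon)$ |

Up to logarithms, the first row improves on [9] when $m/n<1/\epsilon^2$.

**An accelerated algorithm without projections:** We use the exponential weight of an edge as its *speed*, and compute the minimum spanning tree of the resulting *positions*. The values of the weights now matter, and not only their order. An entropy argument shows that the tree undergoes only $\tilde O(m/\epsilon)$ swaps in the entire run. The run can be simulated in the same time (Theorem 4.3).

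**Rounding to exact layers:** In computing a level set exactly, each edge costs about the reciprocal of the relative distance between its density and the threshold (Theorem 5.2). At a random threshold this cost is logarithmic on average. A randomly shifted grid of thresholds then gives an approximate decomposition in which every prefix is an exact optimal attack (Theorem 5.3).

**Connections to earlier ideas:** Conservation of energy and volume is known for continuous-time learning in zero-sum games [17]. Our energy estimate uses the be-the-leader inequality [18]. Random-walk perturbations are known to make a leader switch rarely against an oblivious opponent [19]. Here the opponent is adaptive, and the entropy argument takes the place of obliviousness.

The simulation combines lazy weights on a dynamic spanning tree, as in [8], with kinetic certificates [20]. The rounding follows the proof of Ekeland's principle [22]. Its harmonic sum resembles the one used for online matching in [23].

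All proofs are in the appendix.

## 3. Dense Decomposition and Supermodularity

The definitions in this section apply to any multigraph. Starting from $A=\emptyset$, choose the largest nonempty $S\subseteq E\setminus A$ that maximizes
$$\frac{f(A\cup S)-f(A)}{c(S)}.$$
Assign this ratio as $\lambda_e$ to each $e\in S$, add $S$ to $A$, and repeat. The chosen sets are the *layers*. Let $U_\theta=\{e:\lambda_e\ge\theta\}$.

**Theorem 3.1** (Fujishige [3]). *For $\theta>0$, the level set $U_\theta$ is the unique largest maximizer of $f(X)-\theta c(X)$.*

In particular, $\lambda_{\max}=\max_X f(X)/c(X)$ is the reciprocal of the strength. Likewise $\lambda_{\min}=\min_X r(X)/c(X)$ is the reciprocal of the fractional arboricity.

In the input graph, all densities lie in $[1/(mW),1]$ and have denominators at most $mW$. So the logarithms of distinct densities differ by at least
$$\eta=(mW)^{-2}.$$

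For $A\subseteq B$, let $G[A,B]$ be the minor obtained by deleting $A$ and contracting $E\setminus B$. Its function is $X\mapsto f(A\cup X)-f(A)$. To *normalize at $\theta$*, replace each edge $e$ by eight parallel copies, each of capacity $a_e=\min\{\theta c_e,2\}/8$.

**Lemma 3.2.**

1. *If $A\subseteq U_\theta\subseteq B$, the level set of $G[A,B]$ at $\theta$ is $U_\theta\setminus A$. If $A$ and $B$ are level sets, the edges of $G[A,B]$ keep their densities.*
2. *Normalize at $\theta$ and let $\alpha>1/2$. The maximizers of $f-\alpha a$ are exactly the sets of all copies of maximizers of $f-\alpha\theta c$. The two maxima are equal.*

## 4. Acceleration with the Greedy Oracle

Fix a multigraph with $m$ edges and real capacities $a_e\in(0,1/2]$. Fix also an accuracy $\gamma\in(0,1]$ and a target $z\in(0,m]$. We treat two problems together. For a vector $y\in\mathbb R^E_{>0}$ with distinct coordinates, define the following.

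| Mode | $h(X)$ | $F(y)$ | $g(y)$ |
|---|---|---|---|
| Packing | $f(X)-a(X)$ | minimum spanning forest for $y$ | $\mathbf 1_{F(y)}-a$ |
| Covering | $a(X)-r(X)$ | maximum spanning forest for $y$ | $a-\mathbf 1_{F(y)}$ |

We want either a set with large $h$, or a sequence of forests on which every coordinate of $g$ has a small average. We use two standard properties of the greedy algorithm.

**(G1)** We have $g(y)(X)\ge h(X)$ for all $X$, with equality for the sets $\{y>s\}=\{e:y_e>s\}$. Hence, for all $y$ and $y'$,
$$\hat h(y):=\langle g(y),y\rangle=\int_0^\infty h(\{y>s\})\,ds\le\langle g(y'),y\rangle.$$

**(G2)** Call $e$ *low* if $g_e(y)>0$ and *high* otherwise; this is its *status*. The low edges form the minimum-weight base of a matroid: the graphic matroid in packing mode, and its dual in covering mode. So there is a breakpoint $\tau_e(y)\in[-\infty,\infty]$ such that $e$ is low exactly when
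$$d_e:=y_e-\tau_e(y)<0.$$
The breakpoint does not depend on $y_e$ and is nondecreasing in the other coordinates. Changing $y_e$ alters the base only if it alters the status of $e$, and then exactly one other edge changes status.

Note that $a_e\le|g_e|\le1$, and that a change of status changes $g_e$ by one.

### 4.1. The algorithm

For a sufficiently large absolute constant $C$, let
$$L=\Big\lceil C\log_2\frac{2m}{\gamma z\,a_{\min}}\Big\rceil,\qquad R=\Big\lceil\frac{2\cdot10^6\,mL^2}{\gamma z}\Big\rceil,\qquad Z=\frac{Rz}2,\qquad s_e=\frac{\gamma Ra_e}{L}.$$
Then $2^L\ge R$ and $10^6mL^2/\gamma\le Z\le2\cdot10^6mL^2/\gamma$.

The speed function of $e$ is $u_e(x)=0$ for $x<0$, and
$$u_e(x)=\min\{1/2,\ 2^{\lfloor x/s_e\rfloor-L}\}\qquad\text{for }x\ge0.$$
Put $K_e(x)=\int_0^xu_e$ and $K(p)=\sum_eK_e(p_e)$. Each $K_e$ is nonnegative, and
$$K_e(x)\ge\frac{x-\gamma Ra_e}{2},\qquad a_eu_e(x)\le\frac{2L}{\gamma R}K_e(x)+2^{-L}.\tag{4.1}$$
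The first bound holds because $u_e(x)=1/2$ for $x\ge Ls_e$. The second holds because $K_e(x)\ge s_eu_e(x)/2$ for $x\ge s_e$.

**Algorithm 1**

1. Set $p=0$, and give the coordinates of $y$ distinct values in $(0,1)$.
2. Repeat the following *round* at most $R$ times.
   - Give each edge $e$ a *turn*, in a fixed order. With probability $u_e(p_e)|g_e(y)|$ the edge *jumps*. A jump is a sequence of *steps* $y_e\leftarrow y_e+1$. After each step, the jump ends with probability $|g_e(y)|$, evaluated at the new $y$.
   - Set $p\leftarrow p+g(y)$. Leave the loop if $K(p)\ge Z$.
3. Return the set $\{y>s\}$, possibly empty, with the largest value of $h$.

An edge of small capacity makes rare long jumps outside the forest, and frequent short jumps inside it. Starting and stopping use the same factor $|g_e|$. This is why a turn cannot decrease entropy, and why small capacities cost only logarithmic factors.

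The update of $p$ is injective on states $(y,p)$, so it preserves entropy. The final state has entropy at most $mL$. We show that if many steps were taken at one offset from the breakpoints, the run would produce more entropy than this.

**Lemma 4.1.** *For every integer $i$, the expected total number of steps that edges $e$ take from a state with $\lfloor d_e\rfloor=i$ is at most $Z/100$.*

The case $i=-1$ bounds the number of swaps in the forest. The quantities $\hat h(y)$ and $K(p)$ grow at the same expected rate, apart from a constant loss per swap.

**Lemma 4.2.** *At termination, $\mathbb E\,\hat h(y)\ge\mathbb E\,K(p)-Z/20$.*

### 4.2. Lazy simulation

Executing all $mR$ turns would be too slow. Instead we enclose each position in a dyadic interval, and split intervals only when they fail to determine the forest. The other cases of Lemma 4.1 bound the number of splits.

**Theorem 4.3.** *Algorithm 1 can be simulated in $(m/\gamma)(L+\log m)^{O(1)}$ expected time, with the following guarantees.*

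*(a) Suppose that $\max h\le4z$ and that $h(X)-\gamma a(X)\ge z$ for some $X$. With probability at least $1/200$, the output $X'$ satisfies $h(X')\ge z/10$.*

*(b) Suppose that $h\le0$. With probability at least $9/10$, the simulation yields $R$ forests over which the average of $g_e$ is at most $\gamma a_e+z$ for every $e$. They are represented by an initial forest and a list of time-stamped swaps.*

## 5. Rounding to Exact Layers

We first use the two modes to add edges to a candidate set and to remove edges from it. This classifies every edge whose density is not close to the threshold.

**Lemma 5.1.** *Given a multigraph with $m$ edges and parameters $\theta,\epsilon,\delta$, one can find a set $S$ that satisfies*
$$U_{\theta e^{\epsilon}}\subseteq S\subseteq U_{\theta e^{-\epsilon}}$$
*with probability at least $1-\delta$. The expected time is $(m/\epsilon)\log^{O(1)}(m/(\epsilon\delta a_{\min}))$, where $a$ is the vector of capacities normalized at $\theta$.*

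Classified edges can be deleted or contracted. We then halve $\epsilon$ and continue with the remaining edges.

**Theorem 5.2.** *For any $\theta>0$, the set $U_\theta$ can be computed exactly, with high probability, in expected time*
$$\tilde O\Big(m+\sum_{e\in E}\frac1{|\ln(\lambda_e/\theta)|+\eta}\Big).$$
*If $G$ is fixed and $\ln\theta$ is random with density at most $1/\sigma$, where $\sigma\le1$, the expected time is $\tilde O(m/\sigma)$.*

When computing a decomposition, the algorithm can choose its own thresholds. The next theorem therefore holds for every input.

**Theorem 5.3.** *In $\tilde O(m/\epsilon)$ expected time one can compute, with high probability, a partition $T_1,\dots,T_q$ of $E$ and numbers $\theta_1>\dots>\theta_q$ such that, for every $j$,*
$$T_1\cup\dots\cup T_j=U_{\theta_j}\qquad\text{and}\qquad\theta_j\le\lambda_e<e^{\epsilon}\theta_j\quad\text{for all }e\in T_j.$$

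The density of $T_j$ relative to the earlier parts is a weighted average of the densities in $T_j$. It is therefore within a factor $e^\epsilon$ of each of them. This is a two-sided, multiplicative form of the approximate dense decomposition of [1, Section 5.2].

**Corollary 5.4.** *Each of the following can be computed with high probability in $\tilde O(m/\epsilon)$ expected time:*

1. *a $(1-\epsilon)$-approximate maximum fractional packing of spanning trees;*
2. *a $(1+\epsilon)$-approximate minimum fractional cover of the capacities by spanning trees;*
3. *a $(2+\epsilon)$-approximate minimum $k$-cut, for a given $2\le k\le n$.*

*The trees are represented as in Theorem 4.3(b).*

**Conclusion.** For spanning trees, the $1/\epsilon$ rate needs neither a projection oracle nor a compact lifted formulation. Some limitations remain. The algorithm is randomized, its constants and logarithmic factors are large, and we have not implemented it. Theorem 5.2 is slow when $\theta$ is very close to the density of a large layer, so it does not compute the exact strength in near-linear time.

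## References

[1] E. Harb, K. Quanrud, C. Chekuri. Faster and scalable algorithms for densest subgraph and decomposition. NeurIPS, 2022.

[2] E. Harb, K. Quanrud, C. Chekuri. Convergence to lexicographically optimal base in a (contra)polymatroid and applications to densest subgraph and tree packing. ESA, 2023. arXiv:2305.02987.

[3] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 1980.

[4] M. Thorup. Fully-dynamic min-cut. *Combinatorica*, 2007.

[5] W. H. Cunningham. Optimal attack and reinforcement of a network. *J. ACM*, 1985.

[6] F. Barahona. Separating from the dominant of the spanning tree polytope. *Oper. Res. Lett.*, 1992.

[7] R. Cen, H. Fleischmann, G. Z. Li, J. Li, D. Panigrahi. Fast algorithms for graph arboricity and related problems. FOCS, 2025.

[8] C. Chekuri, K. Quanrud. Near-linear time approximation schemes for some implicit fractional packing problems. SODA, 2017.

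[9] K. Quanrud. Faster exact and approximation algorithms for packing and covering matroids via push-relabel. SODA, 2024.

[10] K. Quanrud. Fast and deterministic approximations for $k$-cut. APPROX, 2019.

[11] C. Chekuri, K. Quanrud, M. R. Torres. Densest subgraph: supermodularity, iterative peeling, and flow. SODA, 2022.

[12] T. D. Nguyen, A. Ene. Multiplicative weights update, area convexity and random coordinate descent for densest subgraph problems. ICML, 2024. arXiv:2405.18809.

[13] B. Axelrod, Y. P. Liu, A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. SODA, 2020. arXiv:1909.00171.

[14] A. Ene, H. L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026.

[15] E. Harb, Y. Yassin, C. Chekuri. Corporate needs you to find the difference: revisiting submodular and supermodular ratio optimization problems. arXiv:2505.17443, 2025.

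[16] R. K. Martin. Using separation algorithms to generate mixed integer model reformulations. *Oper. Res. Lett.*, 1991.

[17] P. Mertikopoulos, C. Papadimitriou, G. Piliouras. Cycles in adversarial regularized learning. SODA, 2018.

[18] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.

[19] L. Devroye, G. Lugosi, G. Neu. Prediction by random-walk perturbation. COLT, 2013.

[20] J. Basch, L. Guibas, J. Hershberger. Data structures for mobile data. *J. Algorithms*, 1999.

[21] J. Holm, K. de Lichtenberg, M. Thorup. Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. *J. ACM*, 2001.

[22] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.

[23] A. Bernstein, J. Holm, E. Rotenberg. Online bipartite matching with amortized $O(\log^2n)$ replacements. *J. ACM*, 2019.

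[24] L. Devroye. A simple generator for discrete log-concave distributions. *Computing*, 1987.

[25] R. Ravi, A. Sinha. Approximating $k$-cuts using network strength as a Lagrangean relaxation. *European J. Oper. Res.*, 2008.

[26] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

## Appendix

### A.1. Proof of Lemma 3.2

(1) The minor maximizes $f-\theta c$ over the sets between $A$ and $B$, so the first claim follows from Theorem 3.1. If $A=U_\alpha$ and $B=U_\beta$, this claim applies to every $\theta\in[\beta,\alpha]$. These level sets range from the whole minor to the empty set, so they determine all of its densities.

(2) Every marginal value of $f$ is at most one. An edge with $\theta c_e>2$ costs more than one both before and after its capacity is capped, so it lies in no maximizer. Deleting some but not all copies of an edge has positive cost and does not affect $f$. On all remaining sets the two objectives agree. ∎

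### A.2. Proofs of Lemmas 4.1 and 4.2

Call a step a *crossing* if it turns its edge from low to high. Let $\chi$ be the number of crossings. By (G2) there are $2\chi$ status changes in total.

For an executed round $t$, let $u_{t,e}$ be the speed of $e$, and let $\tilde g_{t,e}$ be the value of $g_e$ at the start of its turn. Put $\Gamma=\sum_{t,e}u_{t,e}\tilde g_{t,e}$. We claim that at termination
$$|\Gamma-K(p)|\le m/2+2\chi.\tag{A.1}$$

Let $g_{t,e}$ be the value added to $p_e$ at the end of round $t$. It differs from $\tilde g_{t,e}$ only if $e$ changes status in that round. Speeds are at most $1/2$, so replacing $\tilde g$ by $g$ changes $\Gamma$ by at most $\chi$.

Since $u_e$ is monotone, for $|b|\le1$ we have
$$|K_e(x+b)-K_e(x)-u_e(x)b|\le|u_e(x+b)-u_e(x)|.$$
The sequences of values of the $p_e$ split into at most $m+2\chi$ monotone runs in total. On each run, the right side sums to at most $1/2$. This proves (A.1).

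*Proof of* Lemma 4.1.

**Number of jumps.** Let $Q=\mathbb E\sum_{t,e}u_{t,e}|\tilde g_{t,e}|$ be the expected number of jumps. We have $|g_e|\le2a_e+g_e$ in packing mode and $|g_e|\le2a_e-g_e$ in covering mode. Thus
$$Q\le2\,\mathbb E\sum_{t,e}a_eu_{t,e}+\mathbb E|\Gamma|.$$
Every executed round starts with $K(p)<Z$. By (4.1) and $2^L\ge R$,
$$\sum_{t,e}a_eu_{t,e}\le2ZL/\gamma+m.$$
At termination $K(p)\le Z+m/2$. Together with (A.1), this gives
$$Q\le4ZL/\gamma+Z+3m+2\,\mathbb E\chi\le5ZL/\gamma+2\,\mathbb E\chi.\tag{A.2}$$

**Total entropy.** Let the *state* consist of $y$, $p$, and the round in which the loop was left, if it has been left. Once the loop is left, the state is frozen. The operation at the end of a round is injective on states, because it keeps $y$ and adds a function of $y$ to $p$. So the Shannon entropy of the state changes only during turns. Initially it is zero.

Given the number of executed rounds, each $p_e$ has at most $R+1$ possible values. Each edge makes at most $R/a_{\min}$ steps in expectation. A nonnegative integer variable of mean $\mu$ has entropy at most $1+\ln(1+\mu)$. The final entropy is therefore at most
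$$(m+1)\ln(R+1)+m\big(1+\ln(1+R/a_{\min})\big)\le mL,\tag{A.3}$$
provided that $C$ is large enough.

**Entropy gained in a turn.** Fix a round and an edge $e$. A *line* is a set of unfrozen states that agree in $p$ and in all coordinates of $y$ other than $y_e$. The turn of $e$ moves probability only within lines. On a line, the speed $u=u_e(p_e)$ and the breakpoint $\tau_e$ are constant.

Index the states of a line by $j=\lfloor y_e\rfloor\ge0$. Let $\rho_j$ be the unconditional probability of state $j$ just before the turn, and let $q_j$ be the value of $|g_e|$ there. Define
$$J_0=0,\qquad J_{j+1}=(1-q_j)J_j+q_j\rho_j.$$
Then $uJ_j$ is the probability that this turn includes the step from $j-1$ to $j$ on this line. The probabilities after the turn are
$$\rho'_j=(1-uq_j)\rho_j+uq_jJ_j.$$
Since $q_j\ge a_e$, all these sequences decay exponentially. Summing the recurrence gives $\sum_jq_jJ_j=\sum_jq_j\rho_j$. Let $\omega=u\sum_jq_j\rho_j$, the probability of a jump on this line.

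Put $\varphi(x)=x\ln x$, so that $\varphi''(x)=1/x$. For $0\le\beta\le1/2$ and $x,x'\ge0$, strong convexity gives
$$(1-\beta)\varphi(x)+\beta\varphi(x')-\varphi\big((1-\beta)x+\beta x'\big)\ge\frac{\beta(x-x')^2}{4(x+x')},$$
where $0/0=0$. Apply this with $\beta=uq_j$. The entropy gain $\Delta=\sum_j(\varphi(\rho_j)-\varphi(\rho'_j))$ on the line satisfies
$$\Delta\ge u\sum_jq_j\big(\varphi(\rho_j)-\varphi(J_j)\big)+\frac u4\sum_jq_j\frac{(\rho_j-J_j)^2}{\rho_j+J_j}.$$
By convexity, $q_j(\varphi(\rho_j)-\varphi(J_j))\ge\varphi(J_{j+1})-\varphi(J_j)$. The right side telescopes to zero, so the first sum is nonnegative. The recurrence and Cauchy-Schwarz now give
$$u\max_jJ_j\le u\sum_jq_j|\rho_j-J_j|\le\sqrt{4\Delta\cdot2\omega}.\tag{A.4}$$

**Combining the bounds.** Let $N$ be the sum of $u\max_jJ_j$ over all rounds, edges and lines. Each term is at most its $\omega$, so $N\le Q$ is finite.

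A line contains at most one state with $\lfloor d_e\rfloor=i$. Hence $N$ bounds the expectation in the lemma for every $i$. Taking $i=-1$ gives $\mathbb E\chi\le N$.

The gains $\Delta$ sum to at most $mL$ by (A.3), and the values $\omega$ sum to $Q$. By (A.4), Cauchy-Schwarz and (A.2),
$$N^2\le8mLQ\le40ZmL^2/\gamma+16mLN\le4\cdot10^{-5}Z^2+2\cdot10^{-5}ZN.$$
Therefore $N\le Z/100$. ∎

*Proof of* Lemma 4.2. By (G1), a step of $e$ from $y$ to $y'$ changes $\hat h$ by at least $\langle g(y'),y'-y\rangle=g_e(y')$.

Condition on the history and on the event that $e$ jumps. The jump ends at a position that it reaches with probability $|g_e|$. So the expected sum of $g_e$ over the positions reached equals
$$\Pr[\text{the jump ends low}]-\Pr[\text{the jump ends high}].$$
This is $-1$ if $e$ starts high, and $1-2\Pr[\text{crossing}]$ if $e$ starts low.

A jump has probability $u_{t,e}|\tilde g_{t,e}|$. So the turn changes $\hat h$ in expectation by at least $u_{t,e}\tilde g_{t,e}$ minus twice the probability of a crossing in that turn. Initially $\hat h\ge-m$. Summing over turns and using (A.1),
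$$\mathbb E\hat h(y)\ge-m+\mathbb E\Gamma-2\,\mathbb E\chi\ge\mathbb EK(p)-\tfrac32m-4\,\mathbb E\chi\ge\mathbb EK(p)-Z/20.\qquad∎$$

### A.3. Proof of Theorem 4.3

We first analyze Algorithm 1 itself. We then give a simulation that follows it exactly, except that it aborts with probability at most $1/200$.

**Part (b).** If $h\le0$, then $\hat h\le0$. By Lemma 4.2 and Markov's inequality, $K(p)<Z$ at termination with probability at least $19/20$. In that event all $R$ rounds were executed, and (4.1) gives
$$p_e/R\le\gamma a_e+2Z/R=\gamma a_e+z.$$
The required forests are those at the ends of the rounds. Allowing for an abort leaves probability at least $9/10$.

**Part (a).** If all $R$ rounds are executed, then $p(X)\ge Rh(X)$ by (G1). By (4.1),
$$K(p)\ge R\big(h(X)-\gamma a(X)\big)/2\ge Z.$$
Thus $K(p)\ge Z$ at termination in every case, and $\mathbb E\hat h(y)\ge0.95Z$.

We claim that $Y=\int_{3R}^\infty h(\{y>s\})\,ds$ has expectation at most $4m$. In both modes we use the inequality $x_+\le e^{\beta x}/\beta$ for $\beta>0$.

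*Covering mode.* Here $Y\le\sum_ea_e(y_e-3R)_+$. The value $|g_e|$ cannot decrease during a jump. If it equals $q$ at the start of a turn, the displacement $D$ in that turn is dominated by a Bernoulli$(q/2)$ variable times an independent geometric variable of mean $1/q$.

Put $b=a_e/2\le q/2$ and define $\beta$ by $e^{-\beta}=1-b$. Conditional on the history,
$$\mathbb Ee^{\beta D}\le1+\frac q2\cdot\frac b{q-b}\le1+b\le e^\beta.$$
So $\mathbb Ee^{\beta(y_e-1-R)}\le1$, and $\mathbb E(y_e-3R)_+\le1/\beta\le2/a_e$. This gives $\mathbb EY\le2m$.

*Packing mode.* Here (G1) gives $Y\le\sum_{e\in F(y)}(y_e-3R)_+$. Give each forest edge a token. When an edge leaves the forest, pass its token to the replacement, which has a smaller position. The position of a token is then at most one plus the number of steps that its holders took while holding it.

In any round, a token takes a first step with probability at most $1/2$. After each step it takes another in that round with probability at most $1/2$. Indeed, either its holder continues the jump, with probability $a_e$, or a new holder must start a jump.

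The number $D$ of steps of a token in a round therefore satisfies $\mathbb E(4/3)^D\le3/2\le(4/3)^2$, conditional on the history. So its expected excess over $2R+1$ is at most $1/\ln(4/3)<4$. This gives $\mathbb EY\le4m$ and proves the claim.

The output $X'$ satisfies $\hat h(y)\le3R\,h(X')+Y$. Hence
$$\mathbb Eh(X')\ge\frac{0.9Z}{3R}=0.15z.$$
Since $0\le h(X')\le4z$, we have $h(X')\ge z/10$ with probability at least $1/80$. Allowing for an abort leaves probability at least $1/200$.

**Intervals.** Let $\Lambda$ be the least power of two that is at least $200mR/a_{\min}$. Abort if some edge makes $\Lambda$ steps. By Markov's inequality, this has probability at most $1/200$.

The *sites* of $e$ are the integer translates of its initial position. Build a complete dyadic tree on $2\Lambda$ consecutive sites, starting $\xi$ sites below the initial position. Here $\xi$ is uniform in $\{0,\dots,\Lambda-1\}$ and independent of Algorithm 1. The length of an interval is its number of sites.

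Each edge holds a dyadic interval $I_e$ containing $y_e$. Initially $I_e$ is a singleton, and we regard its ancestors as already split. The *stored weight* $w_e$ is the right end of $I_e$ if $e$ is low, and the left end if $e$ is high. We maintain the following invariant.

> The edges recorded as low form the minimum-weight base for $w$ in the matroid of (G2).

Lowering the weights of base elements and raising the other weights preserves optimality. So the invariant implies that the recorded statuses are correct for $y$. In particular, steps within $I_e$ need no attention.

We keep $w$ in a dynamic minimum spanning forest structure, with weights negated in covering mode. The structure of [21] performs a weight change, and reports the resulting swap, in $O(\log^4m)$ amortized time.

When $e$ steps out of $I_e$, replace $I_e$ by the largest dyadic interval whose left end is the new $y_e$. If $e$ is high, its stored weight rises and the invariant is preserved. If $e$ is low, repeat the following.

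1. Set $w_e$ to the right end of $I_e$. If the base does not change, stop.
2. Otherwise some edge $e'$ with $w_{e'}<w_e$ replaces $e$. If $I_e$ and $I_{e'}$ are both singletons, accept the swap and stop. Both stored weights are exact, so the invariant holds.
3. Otherwise undo the weight change. Split the longer of the two intervals, and keep the half that contains the position of its edge. If this edge is $e'$, update $w_{e'}$. That weight can only rise, so the base does not change.

**Number of splits.** Consider a split of an interval of length $\ell$, and let $y^-$ be the vector of positions just before the step. Exchanging $e$ for $e'$ gives a base, so (G2) implies
$$y_e^-<\tau_e(y^-)\le y_{e'},\qquad y_e^-\le\tau_{e'}(y^-)<y_{e'}.$$
Since $w_{e'}<w_e$, we also have $y_{e'}-y_e^-<|I_e|+|I_{e'}|\le2\ell$. So $|d_{e'}|<2\ell$ just before the step, and $|d_e|<2\ell$ just after it.

Thus every interval $I$ that is split during the run has the following property. If $e$ is its edge and $\ell$ its length, then at some moment $y_e\in I$ and $|d_e|<2\ell$.

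Fix $\ell$. At most $2m$ intervals of this length contain the initial or final position of their edge. For any other split interval, consider the period from just before its edge $e$ enters it to just before $e$ leaves it. Breakpoints never decrease, so $d_e$ can rise by at most $\ell$ during any part of this period. There are three cases.

- The edge changes status in the period. This accounts for at most $2\chi$ intervals.
- It is high throughout. Then its exit step is taken with $0<d_e<3\ell$.
- It is low throughout. Then its entry step is taken with $-3\ell<d_e<0$.

By Lemma 4.1, the expected number of steps taken with $|d_e|<3\ell$ is at most $6\ell Z/100$. Over the choice of $\xi$, each of them crosses a boundary between intervals of length $\ell$ with probability $1/\ell$. So the expected number of split intervals of length $\ell$ is at most $2m+8Z/100$.

Summing over $\ell$ gives $O(Z\log\Lambda)$ splits in expectation. Every held interval is a child of a split interval and is held at most once. The same bound therefore applies to the number of weight changes.

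**Skipping turns.** A *phase* of $e$ is a maximal period in which its status and speed are constant. Between status changes $p_e$ is monotone, and $u_e$ takes at most $L+1$ values. So there are $O((m+\chi)L)$ phases in total.

Within a phase, the motion of $e$ is described by two independent strings of independent bits.

- The first is indexed by rounds and marks the jumps. Each bit is one with probability $u_e|g_e|$.
- The second is indexed by sites and marks where jumps end. Each bit is one with probability $|g_e|$.

Each phase uses fresh strings. If a phase begins during a jump, that jump ends at the first marked site at or beyond the current one.

We represent each string by its counts on dyadic ranges, sampled on demand. The root count is binomial, and each subdivision is hypergeometric. Counting the ones in a prefix, or locating the $j$th one, takes $O(\log\Lambda)$ expected time. A constant number of these operations gives the current position of $e$, or the turn in which it would leave $I_e$ if the phase continued. The strings may be regarded as drawn in advance, so the trajectory has the correct law and is independent of $\xi$.

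A priority queue holds, for each edge, its next exit from $I_e$ and its next change of speed. The latter is known because $p_e$ is an affine function of the round within a phase. Between events, $K(p)$ is also affine in the round. Maintaining its two coefficients tells us when to leave the loop.

Each split, exit or new phase updates these data for $O(1)$ edges. At the end we recover $y$, sort it, and evaluate $h$ on all sets $\{y>s\}$ by (G1). The total expected time is $Z(L+\log m)^{O(1)}$, as required. ∎

### A.4. Proofs for Section 5

*Proof of* Lemma 5.1. Normalize at $\theta$, let $m$ now count the copies, and put $H=f-a$. Set
$$\gamma=\frac{\epsilon}{C'\log(2m/(\epsilon a_{\min}))},\qquad D_j=m\Big(\frac{39}{40}\Big)^j.$$
Let $j^*$ be the least index with $D_{j^*}<\gamma a_{\min}$. For a sufficiently large constant $C'$, we have $(j^*+1)\gamma\le\epsilon/2$. Define
$$\Psi_j(S)=\max_T\big[H(T)-H(S)-j\gamma\,a(T\triangle S)\big].$$
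Starting from $S=\emptyset$, we maintain $\Psi_j(S)\le D_j$ for $j=0,\dots,j^*$.

At stage $j<j^*$, consider
$$h_j^+(X)=H(S\cup X)-H(S)-j\gamma a(X)\qquad(X\subseteq E\setminus S),$$
$$h_j^-(X)=H(S\setminus X)-H(S)-j\gamma a(X)\qquad(X\subseteq S).$$
The first is the packing objective after deleting $S$, with capacities $(1+j\gamma)a$. The second is the covering objective after contracting $E\setminus S$, with capacities $(1-j\gamma)a$. These capacities lie between $a/2$ and $2a$, so they are at most $1/2$.

Both objectives are at most $D_j$. Supermodularity gives
$$\Psi_j(S)\le\max h_j^++\max h_j^-,$$
and the same holds with $j+1$ in place of $j$.

Run Theorem 4.3 on each objective $O(\log(j^*/\delta))$ times, with accuracy $\gamma/2$ and target $z=D_j/4$. Skip an objective that has fewer than $z$ edges, since its maximum is then below $z$.

If some run finds a set $X$ of value at least $D_j/40$, replace $S$ by $S\triangle X$. By the triangle inequality for $a(\cdot\triangle\cdot)$,
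$$\Psi_{j+1}(S\triangle X)\le\Psi_j(S\triangle X)\le\Psi_j(S)-D_j/40\le D_{j+1}.$$

Otherwise keep $S$. If $\max h_{j+1}^\pm\ge z$, then $h_j^\pm$ satisfies the hypothesis of Theorem 4.3(a), because its capacities are at most $2a$. So, outside an event of probability $\delta/j^*$, both maxima are below $z$. This gives $\Psi_{j+1}(S)\le D_j/2\le D_{j+1}$.

At the end, every $T\ne S$ satisfies
$$H(T)-H(S)<(\epsilon/2)\,a(T\triangle S).\tag{A.5}$$

Let $U$ be the largest maximizer of $f-e^\epsilon a$. By supermodularity and optimality,
$$f(S\cup U)-f(S)\ge f(U)-f(S\cap U)\ge e^\epsilon a(U\setminus S).$$
Applying (A.5) to $T=S\cup U$ forces $U\subseteq S$.

Let $U'$ be the largest maximizer of $f-e^{-\epsilon}a$. Similarly,
$$f(S)-f(S\cap U')\le f(S\cup U')-f(U')\le e^{-\epsilon}a(S\setminus U').$$
Since $1-e^{-\epsilon}\ge\epsilon/2$, applying (A.5) to $T=S\cap U'$ forces $S\subseteq U'$.

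Return the original edges whose first copy lies in $S$. As $e^{-\epsilon}>1/2$, Lemma 3.2(2) gives the required inclusions. ∎

*Proof of* Theorem 5.2. We may assume $\theta\in[1/(mW),1]$, since otherwise the answer is $E$ or $\emptyset$. At the start of the stage with parameter $\beta=1,1/2,1/4,\dots$, we have sets $A$ and $B$ with
$$A\subseteq U_{\theta e^\beta},\qquad U_{\theta e^{-\beta}}\subseteq B.$$
Initially $A=\emptyset$ and $B=E$.

Apply Lemma 5.1 to $G[A,B]$ twice, with thresholds $\theta e^{\pm3\beta/4}$ and accuracy $\beta/4$. Add $A$ to both outputs. By Lemma 3.2(1), the resulting sets satisfy
$$U_{\theta e^\beta}\subseteq A'\subseteq U_{\theta e^{\beta/2}},\qquad U_{\theta e^{-\beta/2}}\subseteq B'\subseteq U_{\theta e^{-\beta}}.$$
So $A'$ and $B'$ satisfy the invariant for $\beta/2$. Moreover, every $e\in B'\setminus A'$ has $|\ln(\lambda_e/\theta)|\le\beta$. The next minor is built from the current one in near-linear time.

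Stop after the first stage with $2\beta<\eta$. All remaining edges then have the same density, so $U_\theta$ is $A'$ or $B'$. Compare their objective values, and choose $B'$ in case of a tie.

The stage with parameter $\beta$ costs $\tilde O(1/\beta)$ per remaining edge. Apart from the first stage, an edge participates only while $2\beta\ge|\ln(\lambda_e/\theta)|$. Also $\beta\ge\eta/4$ throughout. Summing the geometric series for each edge gives the stated bound.

We choose $\delta$ in Lemma 5.1 to be a sufficiently small inverse polynomial, and stop if $A'\not\subseteq B'$. Even after a failure, the expected remaining time is polynomial in $mW$. Failures therefore contribute negligibly to the expectation.

Finally, if $\ln\theta$ has density at most $1/\sigma$, then for each edge
$$\mathbb E\frac1{|\ln(\lambda_e/\theta)|+\eta}\le1+\frac2\sigma\int_0^1\frac{dx}{x+\eta}=1+\frac2\sigma\ln(1+1/\eta).\qquad∎$$

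*Proof of* Theorem 5.3. Draw $\zeta$ uniformly from $(0,1)$. Take the thresholds $e^{\epsilon(\zeta-i)}$ for $i=0,1,\dots$, ending with the first one below $1/(mW)$. The first level set is empty, and the last is $E$.

Compute the level set $U$ at the middle threshold by Theorem 5.2. Recurse on $G[\emptyset,U]$ and $G[U,E]$ with the corresponding halves of the grid, skipping minors without edges. By Lemma 3.2(1), densities are unchanged in the recursion, so the same range of densities and the same $\eta$ apply to every call. Output the nonempty differences of consecutive level sets, each with its lower threshold.

Each edge takes part in a logarithmic number of calls. In each call it contributes $\tilde O(1+1/(x_e+\eta))$, where $x_e$ is the distance from $\ln\lambda_e$ to $\epsilon(\zeta+\mathbb Z)$. This distance is uniform on $[0,\epsilon/2]$. The expected contribution of each edge is therefore $\tilde O(1/\epsilon)$. ∎

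*Proof of* Corollary 5.4. We obtain error $O(\epsilon)$ for small $\epsilon$, and then rescale. First apply Theorem 5.3.

(1) The decomposition gives $\theta\in[\lambda_{\max},e^\epsilon\lambda_{\max}]$. Normalize at $\theta$. By Lemma 3.2(2), the packing objective satisfies $h\le0$.

Run Theorem 4.3(b) with $\gamma=\epsilon$ and $z=\epsilon a_{\min}$. Success can be checked from $p$, so logarithmically many attempts suffice. Each original edge then lies in at most a $(1+2\epsilon)\theta c_e$ fraction of the trees. Equal weights give a feasible packing of value $1/((1+2\epsilon)\theta)$. No packing has value above $1/\lambda_{\max}$.

(2) Take $\theta\in[e^{-\epsilon}\lambda_{\min},\lambda_{\min}]$. Then $\theta c(X)\le r(X)$ for all $X$. So normalization caps no capacity, and the covering objective satisfies $h\le0$.

With the same parameters, each edge lies in at least a $(1-2\epsilon)\theta c_e$ fraction of the trees. This gives a cover of weight $1/((1-2\epsilon)\theta)$. No cover has weight below $1/\lambda_{\min}$.

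(3) We follow the Lagrangian argument of [25]. Choose consecutive prefixes $A\subset B$ of the decomposition with $f(A)<k-1\le f(B)$, and put $b=k-1-f(A)$. By the construction in Theorem 5.3, there is a grid threshold $\theta$ with $A=U_\theta$ and $B=U_{\theta e^{-\epsilon}}$. By Theorem 3.1, every $k$-cut has capacity at least $c(A)+b/\theta$.

All densities in $G[A,B]$ are at least $\theta e^{-\epsilon}$. So every edge set $X$ of this minor satisfies $c(X)\le e^\epsilon r(X)/\theta$, with rank taken in the minor. Hence every subgraph with an edge has a non-isolated vertex of weighted degree at most $2e^\epsilon/\theta$.

Repeatedly delete the edges at a non-isolated vertex of minimum weighted degree. Each deletion creates at least one new component, and deleting all edges of the minor creates at least $b$. So at most $b$ deletions, together with $A$, give a $k$-cut. Its capacity is at most $c(A)+2e^\epsilon b/\theta$, which is at most $2e^\epsilon$ times the optimum. A heap implements this peeling in $\tilde O(m)$ time. ∎
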